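\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\I{\mathbf{1}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand\phi{\varphi}
\renewcommand{\rho}{\varrho}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{On the Obstruction to Relaxed Duality\\ in the Monge--Kantorovich Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This article takes up a conjecture which Beiglb\"ock, L\'eonard and Schachermayer formulated and then refuted. Let $P$ be the optimal transport cost for a Borel cost function $c:X\times Y\to[0,\infty]$. Let $\Drel$ be the value of the dual problem in which the constraint $\phi(x)+\psi(y)\le c(x,y)$ is imposed only almost surely, under every plan of finite cost. The conjecture was that $\Drel=P$, and \cite[Proposition 4.3]{BLS} constructs a cost for which it fails. We replace this counterexample by a necessary and sufficient condition, and use the condition to decide the conjecture for several classes of geometric constraints.

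\medskip

Section 2 starts from an elementary counterexample on the infinite Hamming cube and isolates the configuration responsible for it, which we call a \emph{cube}. The main results, Theorems \ref{main1} and \ref{main2}, say that there is no other obstruction. Every cube produces a duality gap, and every gap between $\Drel$ and $P$ comes from a cube. They also determine when the two modifications made in the duality theorem \cite[Theorem 2.2]{BLS} can be dropped. The proofs occupy section 3.

\medskip

Section 4 contains the applications. We prove that $\Drel=P$, for arbitrary marginals and with no regularity or growth assumption on $c$, if $\{c<\infty\}$ is a finite union of polyhedra in any dimension, a semialgebraic subset of $\R^d\times\R$, or a set $\{y-x\in K\}$ with $K\subseteq\R^2$ convex. The restrictions on the dimension are sharp: the conjecture fails for an algebraic subset of $\R^2\times\R^2$ and for a strictly convex body $K\subseteq\R^3$. It also fails for the Euclidean ball in $\R^5$. For strictly convex $K$ it holds in every dimension if the first marginal is absolutely continuous.

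\section{The case of the Hamming cube}

Let $X,Y$ be Polish spaces with Borel probability measures $\mu,\nu$. A \emph{plan} is a measure on $X\times Y$ with these marginals. A \emph{partial plan} is a positive measure $\sigma$ whose marginals are at most $\mu$ and $\nu$; its mass is $\|\sigma\|$. A \emph{cost} is a Borel function $c:X\times Y\to[0,\infty]$, and a plan $\pi$ is \emph{finite} if $\int c\,d\pi<\infty$. We say that $\rho$ \emph{dominates} $\pi$ if $\pi\ll\rho$. Countably many finite plans $\pi_i$ are always dominated by one finite plan: mix them with weights proportional to $2^{-i}/(1+\int c\,d\pi_i)$.

Let $\cS$ be the space of functions $h(x,y)=\phi(x)+\psi(y)$ with $\phi,\psi$ bounded and Borel, and put $J(h)=\int\phi\,d\mu+\int\psi\,d\nu$. Then
\begin{align*}
P&=\inf\Big\{\int c\,d\pi:\pi\text{ is a plan}\Big\},\\
\Drel&=\sup\{J(h):h\in\cS,\ h\le c\ \ \pi\text{-a.s.\ for every finite plan }\pi\}.
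\end{align*}
In \cite{BLS} the potentials are only required to be integrable. This gives the same value, since the sum of the truncations of $\phi$ and $\psi$ at $\pm M$ is at most $(\phi(x)+\psi(y))_+$. We have $\Drel\le P$, and both values are infinite if there is no finite plan.

\begin{example}\label{ex}
Let $X=Y=\Omega:=\{0,1\}^{\N}$, where $\N=\{1,2,\dots\}$. Let $H_0$ be the diagonal. For $n\ge1$ let $H_n$ consist of the pairs with $x_n=0$, $y_n=1$ and $x_i=y_i$ for $i\ne n$. Put $H=\bigcup_{n\ge0}H_n$. Let $\lambda_n$ be the probability on $H_n$ under which the free coordinates are independent fair bits, and let $\mu,\nu$ be the marginals of $\rho=\sum_{n\ge0}2^{-n-1}\lambda_n$. For the cost
\[
c=1\text{ on }H_0,\qquad c=0\text{ on }H\setminus H_0,\qquad c=\infty\text{ off }H,
\]
we have $P=\frac12$ and $\Drel=0$.
\end{example}

\begin{proof}
A finite plan satisfies $\pi(H_n)=\int(y_n-x_n)\,d\pi=\rho(H_n)$ for $n\ge1$, so $\pi(H_0)=\frac12$. Let $h\in\cS$ satisfy $h\le c$, $\rho$-a.s. Then $\int h\,d\lambda_n\le0$ for $n\ge1$. The marginal densities of $\lambda_n$ with respect to coin tossing tend to $1$ weakly in $L^2$. Hence $\int h\,d\lambda_0\le0$ as well, and $J(h)=\int h\,d\rho\le0$.
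\end{proof}

The following definition records what matters in this example. It involves neither a cost nor potentials.

\begin{definition}\label{def}
The cut defined by Borel sets $A\subseteq X$, $B\subseteq Y$ is the set $\{(x,y):\I_A(x)\ne\I_B(y)\}$. A plan $\rho$ carries a cube if there are cuts $C_1,C_2,\dots$ and partial plans $\sigma_1,\sigma_2,\ldots\ll\rho$ with $\|\sigma_n\|\to1$ such that, writing $\sigma_0=\rho$,
\begin{equation}\label{cube}
\inf_{n\ge1}\sigma_n(C_n)>0
\qquad\text{and}\qquad
\lim_{n\to\infty}\ \sup_{m\ge0,\,m\ne n}\sigma_m(C_n)=0.
\end{equation}
\end{definition}

These conditions pass to subsequences. So we may assume, for some $\eps>0$, that
\begin{equation}\label{beta}
\sigma_n(C_n)\ge\eps\quad(n\ge1),\qquad
\beta:=\sum_{n\ge1}\sup_{m\ne n}\sigma_m(C_n)<\eps/7.
\end{equation}
To explain the name, let $A_n,B_n$ define $C_n$, and label the points of $X$ and $Y$ by
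\begin{equation}\label{labels}
f(x)=(\I_{A_n}(x))_{n\ge1}\in\Omega,\qquad g(y)=(\I_{B_n}(y))_{n\ge1}\in\Omega.
\end{equation}
By the Borel--Cantelli lemma, $f(x)$ and $g(y)$ differ $\rho$-a.s.\ in only finitely many coordinates. Moreover $\sigma_n$ gives mass at least $\eps-\beta$ to the set $Q_n$ of pairs whose labels differ exactly in the $n$-th coordinate. Thus each direction of $\Omega$ receives a fixed amount of mass from a nearly complete transport.

In Example \ref{ex}, let $A_n=B_n$ be the set of sequences with an even number of ones in the places $2^n\le i<2^{n+1}$. Replace $\lambda_0$ in the definition of $\rho$ by the average of $\lambda_i$ over these places. By the law of large numbers, the marginals of the resulting measures tend to $\mu,\nu$ in total variation. Removing a vanishing amount of mass leaves partial plans $\sigma_n$ satisfying \eqref{cube}.

\bigskip

We recall the earlier work on duality for Borel costs. Let $D\le\Drel$ be the classical dual value, where the constraint is imposed everywhere. Kellerer \cite{Kel} proved $D=P$ for lower semicontinuous costs and for bounded Borel costs. Beiglb\"ock and Schachermayer \cite{BS} proved it for $\mu\otimes\nu$-a.s.\ finite costs which admit a finite plan. In general, $D$ is the limiting cost of transporting mass $1-\eps$ as $\eps\to0$ \cite{BLSa}, and also the primal value of a rectified cost \cite{BP}. Both of these descriptions change the primal problem.

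For the relaxed dual, \cite[Remark 3.6]{BLSa} points out that the methods of \cite{BGMS,BS} give $\Drel=P$ when $\{c<\infty\}$ is open. The counterexample in \cite{BLS} lives on countably many graphs, constructed inductively inside the orbits of an irrational rotation. The analogous relaxation in martingale transport on the line has no gap \cite{BNT}.

Another approach is to fix a plan $\rho$. For $\rho$-integrable $c$ which is bounded below, put
\begin{align*}
P_\rho(c)&=\inf\Big\{\int c\,d\pi:\pi\text{ is a plan},\ \pi\ll\rho\Big\},\\
D_\rho(c)&=\sup\{J(h):h\in\cS,\ h\le c\ \ \rho\text{-a.s.}\}.
\end{align*}
Clearly $D_\rho(c)\le P_\rho(c)<\infty$. By \cite[Theorem 2.2]{BLS}, proved in \cite{BLSb}, the two values agree after two modifications: $d\pi/d\rho$ is required to be bounded, and the dual constraint is weakened to $\int(h-c)_+\,d\rho\le\eps$, with $\eps\to0$. Our first theorem says when they agree as they stand.

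\begin{theorem}\label{main1}
Let $\rho$ be a plan. Then $D_\rho(c)=P_\rho(c)$ for every $\rho$-integrable cost $c$ if and only if $\rho$ carries no cube.
\end{theorem}

The second theorem settles the corresponding question for $\Drel$. It does not assume that one measure dominates all finite plans.

\begin{theorem}\label{main2}
Let $\Gamma\subseteq X\times Y$ be Borel and let $\pi_0$ be a plan with $\pi_0(\Gamma)=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Drel=P$ for every cost which is $\pi_0$-integrable and infinite off $\Gamma$.
\item[(ii)] No plan $\rho$ with $\pi_0\ll\rho$ and $\rho(\Gamma)=1$ carries a cube.
\end{enumerate}
Moreover, for any cost with $\Drel<P$, every finite plan is dominated by a finite plan which carries a cube.
\end{theorem}

The equivalences concern classes of costs; an individual cost, for instance $c=0$, may have no gap in the presence of a cube. They also concern values only. The singular dual optimizer of \cite[Example 3.1]{BLS} occurs on three graphs, where there is no gap (see Theorem \ref{pos}).

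\section{The cube behind a duality gap}

If $\tau_j$ are partial plans with $\|\tau_j\|\to1$, then $\int h\,d\tau_j\to J(h)$ for $h\in\cS$. If in addition $\tau_j\ll\rho$, it follows that
\begin{equation}\label{weak}
D_\rho(c)\le\liminf_j\int c\,d\tau_j
\end{equation}
for every $\rho$-integrable cost $c$. We need a converse. It is a variant of \cite[Theorem 1.2]{BLSa}, proved by the same perturbation method.

\begin{lemma}\label{almost}
Let $\mathcal R$ be a non-empty convex set of finite plans for a cost $c$. Let $d$ be the supremum of $J(h)$ over all $h\in\cS$ with $h\le c$ almost surely under each member of $\mathcal R$. There are partial plans $\tau_j$, each bounded by a multiple of a member of $\mathcal R$, with $\|\tau_j\|\to1$ and $\limsup_j\int c\,d\tau_j\le d$.
\end{lemma}

\begin{proof}
Note that $d<\infty$. Let $\mathcal M$ be the convex cone of positive measures bounded by a multiple of a member of $\mathcal R$. Write $\tau_X,\tau_Y$ for the marginal densities of $\tau\in\mathcal M$. On $L^1(\mu)\times L^1(\nu)$ define
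\[
p_j(a,b)=\inf_{\tau\in\mathcal M}\Big\{\int c\,d\tau+j\|a-\tau_X\|_1+j\|b-\tau_Y\|_1\Big\}.
\]
This functional is sublinear and $0\le p_j(a,b)\le j\|a\|_1+j\|b\|_1$. By the Hahn--Banach theorem it has a continuous linear minorant which agrees with it at $(1,1)$. This gives $h\in\cS$ with $J(h)=p_j(1,1)$ and $\int h\,d\tau\le\int c\,d\tau$ for all $\tau\in\mathcal M$. Restricting the members of $\mathcal R$ to $\{h>c\}$ shows that this set is null for each of them. Hence $p_j(1,1)\le d$, and there is $\tau\in\mathcal M$ with
\[
\int c\,d\tau\le d+1/j,\qquad \|1-\tau_X\|_1+\|1-\tau_Y\|_1\le(d+1)/j .
\]
Divide $\tau$ by $\max(1,\tau_X(x),\tau_Y(y))$. This removes mass at most $(d+1)/j$ and leaves a partial plan $\tau_j$.
\end{proof}

We first turn a cube into a gap.

\begin{proposition}\label{easy}
If $\rho$ carries a cube, there is a $\rho$-integrable cost $c$ with $D_\rho(c)<P$.
\end{proposition}

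\begin{proof}
Assume \eqref{beta}. Put $d_n(x,y)=\I_{A_n}(x)-\I_{B_n}(y)$ and $N=\sum_n|d_n|$. The marginal densities of the signed measures $d_n\sigma_n$ are bounded by $1$ in modulus. Passing to a further subsequence, we may assume that they converge weak-star. Then $\int h\,d_n\,d\sigma_n$ converges for every $h\in\cS$. Define
\[
c=1+\sum_n(-1)^nd_n+2(N-1)_+\quad\text{on }\{N<\infty\},
\]
and $c=\infty$ elsewhere. Then $(N-1)_+\le c\le1+3N$. Since $\int N\,d\rho\le\beta$, the cost is $\rho$-integrable.

If $\pi$ is a finite plan, then $N$ is $\pi$-integrable and the series may be integrated term by term. As $|\int d_n\,d\pi|=|\int d_n\,d\rho|\le\rho(C_n)$, we get $P\ge1-\beta$.

Now consider $\sigma_n'=(1-(-1)^nd_n)\sigma_n$, so that $0\le\sigma'_n\le2\sigma_n$. From $c\le1+(-1)^nd_n+3\sum_{m\ne n}|d_m|$ we obtain
\[
\int c\,d\sigma'_n\le\int(1-d_n^2)\,d\sigma_n+6\beta\le1-\eps+6\beta .
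\]
Because the signs alternate, $\frac12\int h\,d(\sigma'_n+\sigma'_{n+1})\to J(h)$ for every $h\in\cS$. Therefore $D_\rho(c)\le1-\eps+6\beta<1-\beta$.
\end{proof}

The main work is to recover the cuts from a gap.

\begin{proposition}\label{hard}
If $D_\rho(c)<P_\rho(c)$ for some $\rho$-integrable cost $c$, then $\rho$ carries a cube.
\end{proposition}

We shall use the following representation theorem \cite[Theorem 4.33]{FS}. Let $U:L^\infty(\rho)\to\R$ be concave and increasing, with $U(u+t)=U(u)+t$ for $t\in\R$. Suppose that $U$ is continuous from above, that is, $U(u_k)\downarrow U(u)$ whenever $u_k,u\in L^\infty(\rho)$ and $u_k\downarrow u$ a.s. Then
\begin{equation}\label{FS}
U(0)=\inf_Q\ \sup_{u\in L^\infty(\rho)}\Big\{U(u)-\int u\,dQ\Big\},
\end{equation}
where $Q$ runs through the probability measures with $Q\ll\rho$.

\begin{proof}[Proof of Proposition \ref{hard}]
Inequalities between functions are understood $\rho$-a.s.

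\medskip\noindent{\bf Step 1: a discontinuity of the dual value.}
The functional $U(u)=D_\rho(c+u)$ is real-valued, concave and increasing on $L^\infty(\rho)$, and $U(u+h)=U(u)+J(h)$ for $h\in\cS$. Suppose that it is continuous from above. If the supremum in \eqref{FS} is finite for some $Q$, then testing with $u\in\cS$ shows that $Q$ is a plan. Testing with $u=-(c\wedge M)$, for which $U(u)\ge0$, shows that the supremum is at least $\int c\,dQ$. Thus $D_\rho(c)\ge P_\rho(c)$, contrary to the assumption.

So there are $u_k\downarrow u$ in $L^\infty(\rho)$ and $\delta>0$ with $\lim_kU(u_k)>U(u)+\delta$. The sets $R_k=\{u_k>u+\delta\}$ decrease to a null set. Put $b=c+u+\|u\|_\infty\ge0$ and
\[
V(t)=\lim_{k\to\infty}D_\rho(b+t\I_{R_k}),\qquad t\ge0.
\]
For $L=\|u_1-u\|_\infty$ we have $u_k\le u+\delta+L\I_{R_k}$, so $V(L)>V(0)$. The function $V$ is non-decreasing and $V(t)\le V(0)+t$. Hence $V(2t)>V(t)$ for some $t=2^{-i}L$. Replacing $b$ by $b/t$, we may assume that
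\[
10\eta:=V(2)-V(1)>0.
\]
Discarding finitely many $R_k$, we may also assume that $D_\rho(b+\I_{R_1})\le V(1)+\eta$.

\medskip\noindent{\bf Step 2: potentials which exceed $b$ on a fixed amount of mass.}
Apply Lemma \ref{almost} to $\mathcal R=\{\rho\}$ and the cost $b+\I_{R_1}$, obtaining partial plans $\tau_j$. Fix a free ultrafilter on $\N$. For $v$ bounded in modulus by a multiple of $1+b$, let $\Lambda(v)$ be the limit of $\int v\,d\tau_j$ along the ultrafilter. Then $\Lambda$ is a positive linear functional which extends $J$. We write $\Lambda(S)$ for $\Lambda(\I_S)$, and also regard measures as functionals.

By construction $\Lambda(b+\I_{R_k})\le V(1)+\eta$, while \eqref{weak} gives $\Lambda(b+2\I_{R_k})\ge V(2)$. Subtracting,
\begin{equation}\label{nine}
\Lambda(R_k)\ge9\eta\qquad\text{for all }k.
\end{equation}
Choose $h_k\in\cS$ with $h_k\le b+\I_{R_k}$ and $J(h_k)\ge V(1)-\eta$. Let $\cH_k$ be the convex hull of $\{h_l:l\ge k\}$. We claim that every $h\in\cH_k$ satisfies
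\begin{equation}\label{two}
h\le b+\I_{R_k}\qquad\text{and}\qquad\Lambda(\{h\ge b+\tfrac12\})\ge5\eta .
\end{equation}
The first inequality is clear. For the second, write $h=\sum_{l=k}^pa_lh_l$ as a convex combination, and put $z=b+\sum_la_l\I_{R_l}-h\ge0$. Then
\[
\Lambda(z)\le V(1)+\eta-J(h)\le2\eta,
\]
so $\Lambda(\{z>\frac12\})\le4\eta$. On $R_p\cap\{z\le\frac12\}$ we have $h\ge b+\frac12$. The claim now follows from \eqref{nine}.

\medskip\noindent{\bf Step 3: convex combinations.}
Put $\Theta=\Lambda+\rho$. We find $\tilde h_k\in\cH_k$ such that
\begin{equation}\label{cauchy}
\lim_{k\to\infty}\ \sup_{l\ge k}\Theta(|\tilde h_k-\tilde h_l|\wedge1)=0.
\end{equation}
This is the argument of \cite[Lemma A1.1]{DS}; we give it because $\Theta$ is only finitely additive. For $h\in\cH_1$ let $w(h)=b+1-h\ge0$. The numbers $\Theta(w(h))=\Theta(b+1)-2J(h)$ are bounded. The infima
\[
m_k=\inf_{h\in\cH_k}\Theta(e^{-w(h)})
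\]
increase to a finite limit. Choose $\tilde h_k\in\cH_k$ such that $w_k=w(\tilde h_k)$ satisfies $\Theta(e^{-w_k})\le m_k+1/k$. For $l\ge k$, convexity of $\cH_k$ gives
\begin{align*}
\Theta\big((e^{-w_k/2}-e^{-w_l/2})^2\big)
&=\Theta(e^{-w_k})+\Theta(e^{-w_l})-2\Theta(e^{-(w_k+w_l)/2})\\
&\le m_l-m_k+2/k .
\end{align*}
For all $s,t\ge0$ and $M>0$ we have
\[
|s-t|\wedge1\le\frac{s+t}M+2e^{M/2}|e^{-s/2}-e^{-t/2}|.
\]
Apply $\Theta$ with $s=w_k$, $t=w_l$, and use the Cauchy--Schwarz inequality. Letting first $k$ and then $M$ tend to infinity proves \eqref{cauchy}.

\medskip\noindent{\bf Step 4: the cuts.}
Starting from $\sigma_0=\rho$, we construct $\sigma_n\in\{\tau_j:j\ge n\}$ and cuts $C_n$ such that, with $\Theta_n=\Lambda+\sigma_0+\dots+\sigma_{n-1}$,
\begin{equation}\label{ind}
\sigma_n(C_n)>\eta,\qquad\Theta_n(C_n)<2^{-n},\qquad\sigma_n(C_m)<2^{-m}\quad(1\le m<n).
\end{equation}
These inequalities imply \eqref{cube}. Suppose that the construction has been carried out below $n$. By \eqref{cauchy}, and since $\sigma_m\ll\rho$, there is $k$ with
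\[
\Theta_n(|\tilde h_k-\tilde h_l|\wedge1)<2^{-n-1}\eta\qquad\text{for all }l\ge k.
\]
Let $E=\{\tilde h_k\ge b+\frac12\}$. We know that $\Lambda(E)\ge5\eta$, and that $\Lambda(C_m)<2^{-m}$ for $m<n$. So there is $j\ge n$ such that $\sigma_n:=\tau_j$ satisfies $\sigma_n(E)>4\eta$ and the last condition in \eqref{ind}. Next choose $l\ge k$ with $\sigma_n(E\setminus R_l)>4\eta$. By \eqref{two}, the function $v=\tilde h_k-\tilde h_l$ is at least $\frac12$ on $E\setminus R_l$.

It remains to round $v$ to a cut. We use the standard device of writing a distance as an average of cuts (compare \cite{DL}). Write $2v(x,y)=a(x)-a'(y)$ with $a,a'$ bounded and Borel. Let $\theta$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$, and let $(\xi_i)_{i\in\mathbb Z}$ be fair bits, all these variables being independent. Let $C$ be the random cut defined by
\[
A=\{x:\xi_{\lfloor a(x)+\theta\rfloor}=1\},\qquad B=\{y:\xi_{\lfloor a'(y)+\theta\rfloor}=1\}.
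\]
The probability that $(x,y)\in C$ is half the probability that the two integer parts differ. It equals $\frac12$ where $|v|\ge\frac12$, and is everywhere at most $(|v|\wedge1)+1/q$. The random set $C$ takes only finitely many values, so expectation commutes with $\Lambda$. Therefore
\[
\mathbb E\big[\sigma_n(C)-2^n\Theta_n(C)\big]\ge2\eta-\frac\eta2-\frac{2^n(n+1)}q>\eta
\]
for large $q$. Let $C_n$ be an outcome for which the bracket exceeds $\eta$. As $\sigma_n(C_n)\le1$, it satisfies the first two conditions in \eqref{ind}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
Since $P\le P_\rho(c)$, Theorem \ref{main1} follows from Propositions \ref{easy} and \ref{hard}.

Let $c$ be a cost with $\Drel<P$ and let $\pi_0$ be a finite plan. Apply Lemma \ref{almost} to the set of all finite plans, and choose a finite plan $\rho$ dominating $\pi_0$ and all $\tau_j$. By \eqref{weak},
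\[
D_\rho(c)\le\Drel<P\le P_\rho(c).
\]
So $\rho$ carries a cube. This proves the last assertion of Theorem \ref{main2}, and with it the implication from (ii) to (i).

Conversely, let $\rho$ violate (ii). Since $\pi_0\ll\rho$, the plan $\rho'=(\rho+\pi_0)/2$ carries the same cube. Take the cost given by Proposition \ref{easy} for $\rho'$ and redefine it as $\infty$ off $\Gamma$. This leaves $D_{\rho'}(c)$ unchanged and does not decrease $P$. The new cost is integrable for $\rho'$, hence for $\pi_0$, and $\Drel\le D_{\rho'}(c)<P$.
\end{proof}

\section{Convex and semialgebraic constraints}

From now on $\Gamma=\{c<\infty\}$. Call a subset of $X\times Y$ \emph{elementary} if it has the form $\bigcup_{k\ge1}W_k$, with
\begin{equation}\label{block}
W_k=\{(x,y)\in U_k\times V_k:F(x)=G(y)\}.
\end{equation}
Here $U_k,V_k$ are Borel sets, and $F,G$ are Borel maps into a Polish space which do not depend on $k$. Open sets, Borel graphs and their intersections with open sets are elementary.

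A system of finitely many linear equations and strict linear inequalities in $(x,y)$ defines an elementary set. Hence every Boolean combination of half-spaces is a finite union of elementary sets. The same holds for semialgebraic subsets of $\R^d\times\R$. Indeed, these are finite unions of graphs and of bands $\{x\in U,\ a(x)<y<b(x)\}$ with semialgebraic data \cite[Section 2.3]{BCR}, and a band is a countable union of Borel rectangles.

We call a convex set $K$ \emph{strictly convex} if the open segment between any two distinct points of $\overline K$ lies in $\inte K$.

\begin{theorem}\label{pos}
Let $c$ be a Borel cost. Then $\Drel=P$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\Gamma$ is a finite union of elementary sets. In particular, $\Gamma$ may be any Boolean combination of half-spaces in $\R^d\times\R^{d'}$, or any semialgebraic subset of $\R^d\times\R$.
\item[(b)] $X=Y=\R^2$ and $\Gamma=\{y-x\in K\}$, where $K$ is convex.
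\item[(c)] $X=Y=\R^d$ and $\Gamma=\{y-x\in K\}$, where $K$ is strictly convex, and $\mu$ is absolutely continuous with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

Before proving this, we show that the hypotheses on the dimension and on $\mu$ cannot be omitted.

\begin{proposition}\label{neg}
For each of the following sets $K\subseteq\R^d$ there are compactly supported marginals and a $\{0,1,\infty\}$-valued cost with $\Gamma=\{y-x\in K\}$, $P=\frac12$ and $\Drel=0$:
\begin{enumerate}
\item[(a)] the parabola $\{(t,t^2):t\in\R\}\subseteq\R^2$;
\item[(b)] a suitable compact, strictly convex body in $\R^3$;
\item[(c)] the closed Euclidean unit ball in $\R^5$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to find continuous injections $\xi,\zeta:\Omega\to\R^d$ such that $\zeta(\omega')-\xi(\omega)\in K$ if and only if $(\omega,\omega')\in H$. We then push forward the marginals of Example \ref{ex}, and let $c$ be $1$ on the image of $H_0$ and $0$ on the rest of $\Gamma$.

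(a) Put $t_n=4^{-n}$ and $\xi(\omega)=\zeta(\omega)=\sum_n\omega_n(t_n,t_n^2)$. With $e_n=\omega'_n-\omega_n$, the condition to be examined is $\sum e_nt_n^2=(\sum e_nt_n)^2$. It holds on $H$. Conversely, suppose that it holds, and let $e_i$ be the first non-zero term. The left side has the sign of $e_i$, so $e_i=1$. If there is a second non-zero term $e_j$, put $u=\sum_{n\ge j}e_nt_n$. Then $\frac23t_j\le|u|\le\frac13t_i$, and
\[
\tfrac{16}{15}t_j^2\ge\Big|\sum_{n\ge j}e_nt_n^2\Big|=|u|\,(2t_i+u)\ge\tfrac{10}9t_it_j\ge\tfrac{40}9t_j^2,
\]
which is impossible. Hence $(\omega,\omega')\in H_i$.

(b) Identify $\Omega$ with the ternary Cantor set, so that $H$ becomes a compact subset of $\R^2$. Choose a smooth function $\chi\ge0$ with zero set $H$ which is constant outside a compact set. For small $\delta>0$, the function $s^2+t^2+\delta\chi(s,t)$ has positive definite Hessian. Let $K$ be the intersection of its epigraph with a large closed ball, and put $\xi(s)=(-s,0,-s^2)$, $\zeta(t)=(0,t,t^2)$. The difference $(s,t,s^2+t^2)$ belongs to $K$ exactly when $\chi(s,t)=0$.

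(c) For $x,y\in\R^2$ let $p(x)=(1,2x_1,-x_2-x_1^2)$ and $q(y)=(y_2-y_1^2,y_1,1)$. Then
\[
\langle p(x),q(y)\rangle=(y_2-x_2)-(y_1-x_1)^2 .
\]
Identify $\R^5$ with the symmetric $3\times3$ matrices of trace zero, under the Hilbert--Schmidt norm. The Veronese map $v(p)=pp^T/|p|^2-\frac13\mathrm{Id}$ satisfies
\[
|v(p)+v(q)|^2=\frac23+\frac{2\langle p,q\rangle^2}{|p|^2|q|^2}.
\]
So the points $-\sqrt{3/2}\,v(p(x))$ and $\sqrt{3/2}\,v(q(y))$ are at distance at most $1$ exactly when $y-x$ lies on the parabola. They depend continuously and injectively on $x$ and $y$, respectively. Now compose with the maps from (a).
\end{proof}

The proof of Theorem \ref{pos} needs two lemmas. The first is a rerouting argument of the kind used in \cite{BGMS,BS}, with a weight that keeps the cost finite.

\begin{lemma}\label{swap}
Let $\pi$ be a finite plan and let $\kappa$ be a measure on pairs $((x,y),(x',y'))$ whose two marginals on $X\times Y$ are at most $\pi$. If $(x,y')$ and $(x',y)$ lie in $\Gamma$, $\kappa$-a.e., then some finite plan dominates the images of $\kappa$ under $(x,y')$ and $(x',y)$.
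\end{lemma}

\begin{proof}
Let $\kappa'=\kappa/(2+c(x,y')+c(x',y))$. Subtract from $\pi$ the images of $\kappa'$ under $(x,y)$ and $(x',y')$. What remains is a positive measure, because $\kappa'\le\kappa/2$. Then add the images under $(x,y')$ and $(x',y)$. This restores the marginals and costs at most $1$.
\end{proof}

Given a sequence of partial plans $\gamma_n$, call a Borel set $S$ \emph{small} if $\gamma_n(S)\to0$. Finite unions of small sets are small. We also have the following \emph{partition principle}: if $(X_i)$ is a countable Borel partition of $X$ and every $S\cap(X_i\times Y)$ is small, then $S$ is small. This follows from $\gamma_n(X_i\times Y)\le\mu(X_i)$ by dominated convergence. The same holds for partitions of $Y$.

\begin{lemma}\label{small}
Suppose that $\Drel<P$. Let $\mathcal E$ be a countable family of elementary subsets of $\Gamma$, and let $O\subseteq\Gamma$ be open in $X\times Y$. There are a finite plan $\rho$, partial plans $\gamma_n\ll\rho$ and a Borel set $X_0\subseteq X$ such that:
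\begin{enumerate}
\item[(i)] $\Gamma$ is not small;
\item[(ii)] the members of $\mathcal E$, and all Borel graphs over $X$ or over $Y$, are small;
\item[(iii)] $X_0\times Y$ is small, and $O\setminus(X_0\times Y)$ is null for every finite plan.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent $O$ and the members of $\mathcal E$ as in \eqref{block}, using constant $F,G$ for $O$. Let $W$ be one of the countably many sets $W_k$ which occur. The $X$-marginals of the measures $\pi|_W$, for finite plans $\pi$, are all at most $\mu$. By exhaustion and countable mixing, there is a finite plan $\pi^W$ for which this marginal dominates all the others.

Disintegrate $\pi^W|_W=\int\pi_t\,d\ell(t)$ over $t=F(x)=G(y)$, and let $\mu_t,\nu_t$ be the marginals of $\pi_t$. Lemma \ref{swap} applies to $\kappa=\int\pi_t\otimes\pi_t\,d\ell(t)$, since the exchanged pairs stay in $W$. It gives a finite plan dominating
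\begin{equation}\label{relprod}
\int\mu_t\otimes\nu_t\,d\ell(t).
\end{equation}
By Theorem \ref{main2}, there is a finite plan $\rho$ which carries a cube and dominates \eqref{relprod} for every $W$. Assume \eqref{beta}, let $f,g$ be the labels \eqref{labels}, and let $\gamma_n$ be the restriction of $\sigma_n$ to the set $Q_n$ where the labels differ exactly in the $n$-th coordinate. Then $\gamma_n(\Gamma)\ge\eps-\beta$, which is (i).

Suppose that $g(y)$ is a Borel function of $x$ on a set $S$. Then $S\cap Q_n\subseteq Z_n\times Y$ for pairwise disjoint Borel sets $Z_n$. Since $\mu(Z_n)\to0$, the set $S$ is small. The same holds if $f(x)$ is a Borel function of $y$ on $S$. In particular, graphs are small.

Write $\omega\sim\omega'$ if two labels differ in finitely many coordinates, and recall that $f(x)\sim g(y)$, $\rho$-a.s. Fix $W$. Represent $\nu_t$ as the image of Lebesgue measure on $[0,1]$ under $e(t,\cdot)$, with $e$ jointly Borel. By Fubini's theorem for \eqref{relprod}, there is $s\in[0,1]$ such that $\omega_W(t):=g(e(t,s))$ satisfies
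\begin{equation}\label{class}
f(x)\sim\omega_W(F(x))\qquad\text{for $\pi^W$-almost all }(x,y)\in W.
\end{equation}
(If $\pi^W(W)=0$, take any constant map.) This condition involves only $x$. By the choice of $\pi^W$, it therefore holds almost surely on $W$ under every finite plan.

Let $E=\bigcup_kW_k$ belong to $\mathcal E\cup\{O\}$. Enumerate as $\theta_1,\theta_2,\dots$ the maps obtained from the $\omega_{W_k}$ by flipping a fixed finite set of coordinates. By \eqref{class}, for $\rho$-almost every $(x,y)\in E$ there is $i$ with $g(y)=\theta_i(G(y))$. Partition $Y$ according to the least such $i$, with one more piece for the points which have none. On the part of $E$ over the $i$-th piece we have $g(y)=\theta_i(F(x))$, so this part is small. The partition principle proves (ii).

For $E=O$ the maps $\theta_i$ are constants. They form a countable set $\Omega_0$ which is closed under $\sim$. Put $X_0=f^{-1}(\Omega_0)$. On $X_0\times Y$ we have $g(y)\in\Omega_0$, $\rho$-a.s., so this set is small by the same partition argument. The remaining assertion of (iii) follows from \eqref{class}.
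\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Suppose that $\Drel<P$. In each case we apply Lemma \ref{small} and reach a contradiction by showing that $\Gamma$ is small.

\medskip\noindent$\bullet$ \textit{Proof of (a).} Take $O=\emptyset$, and let $\mathcal E$ consist of the finitely many elementary sets whose union is $\Gamma$.

\medskip\noindent$\bullet$ \textit{Proof of (b).} If $K$ has empty interior, it is a convex subset of a line and (a) applies. Otherwise put $O=\{y-x\in\inte K\}$. Only countably many lines $L$ contain a non-degenerate segment of $\partial K$. For each of them, $\{y-x\in K\cap L\}$ is a union of at most three elementary sets; let $\mathcal E$ consist of all these sets. By Lemma \ref{small}, the sets $O$, $X_0\times Y$ and $\{y-x\in K\cap L\}$ are small.

Near any boundary point, in suitable linear coordinates, $\inte K$ is the region strictly above the graph of a convex function $k$. Let $\Sigma$ be a sufficiently short open arc of this graph around the point. For $a,e,b\in\Sigma$ with first coordinates $a_1<e_1<b_1$, we then have
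\begin{equation}\label{arc}
a+b-e\in\inte K,\quad\text{unless $k$ is affine on }[a_1,b_1].
\end{equation}
Indeed, $k(e_1)+k(a_1+b_1-e_1)\le k(a_1)+k(b_1)$, with equality only in the affine case. Partition $X$ and $Y$ into bounded sets and cover the relevant compact parts of $\partial K$ by finitely many such arcs. By the partition principle, it is enough to show that
\[
S=\{(x,y)\in\Gamma:x\notin X_0,\ y-x\in\Sigma\}
\]
is small. We may assume that $\rho(S)>0$.

Let $s(x,y)$ be the first coordinate of $y-x$. Under $\rho|_S$, let $l(x)$ be the essential infimum of $s$ given $x$, and $r(y)$ its essential supremum given $y$. Thus $l(x)\le s(x,y)\le r(y)$ almost everywhere on $S$. We claim that, almost everywhere where both inequalities are strict, $k$ is affine on $(l(x),r(y))$.

Suppose not. Draw $(x,y)$ according to $\rho|_S$. Then draw, independently, $y'$ from the conditional law given $x$ and $x'$ from the conditional law given $y$. Both $(x,y')$ and $(x',y)$ are distributed according to $\rho|_S$. By the definitions of $l$ and $r$, there is an event of positive measure on which
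\[
s(x,y')<s(x,y)<s(x',y)
\]
and $k$ is not affine between the two outer values. On this event \eqref{arc} gives
\[
y'-x'=(y'-x)+(y-x')-(y-x)\in\inte K.
\]
Apply Lemma \ref{swap} to the pairs $(x,y'),(x',y)$ on this event. Since $x'\notin X_0$, we obtain a finite plan charging $O\setminus(X_0\times Y)$. This contradicts Lemma \ref{small}(iii) and proves the claim.

Up to a $\rho$-null set, $S$ is therefore the union of three parts. The part where $s=l(x)$ is contained in a graph over $X$, and the part where $s=r(y)$ in a graph over $Y$. Both are small. On the third part, $k$ is affine immediately to the right of $l(x)$, and $y-x$ lies on the corresponding line $L$. This line is determined by $x$ and belongs to our countable family. The partition principle shows that the third part is small too.

\medskip\noindent$\bullet$ \textit{Proof of (c).} Take $O=\{y-x\in\inte K\}$ and $\mathcal E=\emptyset$. It suffices to show that the restriction $\rho'$ of $\rho$ to $(X\setminus X_0)\times Y$ is concentrated on a graph. The argument is akin to those used to obtain transport maps in \cite{CDJ,JS}.

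Let $Z$ be the support of $\rho'$; on $Z$ we have $y-x\in\overline K$. There are no two points $(x,y),(x',y')\in Z$ with both $(x,y')$ and $(x',y)$ in $O$. Otherwise Lemma \ref{swap}, applied to the product of the restrictions of $\rho'$ to suitable neighbourhoods of these points, would contradict Lemma \ref{small}(iii).

For an open ball $B$ with rational centre and radius, let $E_B$ be the set of $x$ for which there are $(x,y),(x,\bar y)\in Z$ with
\[
y-x+B\subseteq\inte K,\qquad\bar y-x-B\subseteq\inte K.
\]
If $(x,y),(x,\bar y)\in Z$ and $y\ne\bar y$, then strict convexity gives $x\in E_B$ for a sufficiently small ball containing $(\bar y-y)/2$.

Suppose that $x,x'\in E_B$, with witnesses $y,\bar y$ and $y',\bar y'$, and that $x-x'=tw$ with $w\in B$ and $0<t<1$. By convexity, both $y-x'=(y-x)+tw$ and $\bar y'-x=(\bar y'-x')-tw$ lie in $\inte K$. We have just excluded this. Hence $E_B-E_B$ misses the open set $\bigcup_{0<t<1}tB$, and so does $\overline{E_B}-\overline{E_B}$. This open set accumulates at $0$. By Steinhaus' theorem, $\overline{E_B}$ is a Lebesgue null set.

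Thus the section of $Z$ over $x$ has at most one point for $\mu$-almost every $x$. The conditional laws of $\rho'$ given $x$ are therefore Dirac measures, and $\rho'$ is concentrated on a Borel graph.
\end{proof}

For the Euclidean constraint $|x-y|\le1$ with arbitrary marginals, these results give $\Drel=P$ in dimensions $d\le2$ and a counterexample in dimensions $d\ge5$. They leave the dimensions $3$ and $4$ open.

\end{document}
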